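# Robust Network Tomography with Constant Probing Overhead under Consistent Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how many redundant probes network tomography needs when links fail independently. We assume that the network is undirected, that routing is consistent (as it is for unique shortest paths), and that every candidate path is available with probability at least $\alpha>0$. We prove that a fixed set of at most $C\cdot r$ paths, where $r$ is the rank of the path matrix, attains a $1-\varepsilon$ fraction of the expected rank obtained by probing all paths. The factor $C$ is large, but it depends only on $\alpha$ and $\varepsilon$, and not on the topology, the number of monitors or the hop lengths. More generally, under arbitrary additive probing costs, a fixed selection with budget $CB$ attains a $1-\varepsilon$ fraction of what a manager with budget $B$ could achieve by knowing the failures in advance. Such a selection can be found from sampled failure scenarios. The consistency assumption cannot be dropped: without it, there are instances with $\alpha=1/e$ in which $\Omega(r^2)$ paths, more than half of all candidates, are needed to retain 94% of the expected rank.

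## I. INTRODUCTION

Network tomography infers the internal state of a network from end-to-end (e2e) measurements between monitors. Its scalability rests on a fact of linear algebra. The number of monitor pairs is quadratic, but for additive metrics a basis of the path matrix determines every e2e measurement, and a basis has no more paths than the network has links [2], [3].

Tati, Silvestri, He and La Porta [1] showed that this argument breaks down when links fail. The surviving part of a basis may have much smaller rank than the surviving part of the whole candidate set. They introduced the *expected rank* of a set of paths, and gave a greedy algorithm, RoMe, that approximately maximizes it under a probing budget.

Their guarantee compares RoMe with other selections of the same cost. It does not say how large the budget has to be. In their simulations, redundant paths recover the lost rank, but the redundancy required could in principle grow with the network until nearly all monitor pairs are probed. Whether tomography remains scalable under failures depends on this question.

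The answer is known when *paths* fail independently: a constant number of bases suffices [4]. In a network, however, paths fail together whenever they share a failed link. A path may depend on arbitrarily many links, each shared with arbitrarily many other paths. We show that these correlations can make robustness quadratically expensive, and that the structure of shortest paths prevents them from doing so.

Our contributions are as follows. The first three assume independent link failures, consistent routing in an undirected network, and path availabilities of at least $\alpha$.

- We prove that $C(\alpha,\varepsilon)\cdot r$ paths retain a $1-\varepsilon$ fraction of the expected rank of all candidate paths. To our knowledge, this is the first such bound for link failures in which the overhead is independent of both network size and hop length.
- For heterogeneous costs, we prove that a budget larger by the factor $C(\alpha,\varepsilon)$ substitutes for advance knowledge of the failures, up to a factor $1-\varepsilon$. Our algorithm uses only sampled failure scenarios.
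- We deduce a guarantee of the same kind for RoMe, when it evaluates the expected rank exactly.
- We show that under inconsistent routing no such constant exists, even for $\alpha=1/e$ and $\varepsilon=0.06$.

Section II gives background and the negative example. Section III formulates the problem. Section IV states the main results and Section V analyzes them. Section VI covers related work and Section VII concludes. All proofs are in the appendix.

## II. REDUNDANT PROBING AMIDST FAILURES

### A. Background

We use the model of [1]. The network is an undirected graph, and $\mathcal P$ is a finite set of simple *candidate paths* between monitors. Each path is a 0/1 row vector indexed by the links. For $S\subseteq\mathcal P$, $r(S)$ is the rank of the corresponding rows.

In each epoch, link $l$ fails with probability $p_l$, independently of other links and other epochs. A path is *available* if none of its links fails, which happens with probability $EA(q)=\prod_{l\in q}(1-p_l)$. Let $A$ be the random set of available candidate paths. The *expected rank* of $R\subseteq\mathcal P$ is
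$$ER(R)=\mathbb E\,r(R\cap A).$$
This function is monotone and submodular [1]. Probing $q$ costs $PC(q)>0$, and costs add over paths.

If $EA(q)\ge\alpha$ for all $q$, then any basis achieves at least $\alpha\,ER(\mathcal P)$. We ask what it costs to raise this fraction to $1-\varepsilon$.

### B. Impact of routing

Consider a chain of nodes $v_0,\dots,v_n$, with $n\ge2$. Nodes $v_{t-1}$ and $v_t$ are joined by a direct link $l_t$, which fails with probability $1/n$, and by a two-hop bypass. We attach $n$ source monitors to $v_0$ and $n$ destination monitors to $v_n$. Only the direct links can fail. The path from source $i$ to destination $j$ takes the bypass at the stage $t\equiv i+j\pmod n$, and takes the direct link at every other stage.

When $l_t$ fails, only the $n$ paths that bypass it can survive. Each path is therefore indispensable in one rare scenario, and these scenarios together have constant probability.

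**Theorem 1.** *In this network, $|\mathcal P|=n^2$, $r(\mathcal P)\le3n$, and $EA(q)\ge1/e$ for all $q$. Every set $R$ with $ER(R)\ge0.94\,ER(\mathcal P)$ contains more than $n^2/2$ paths.*

In this example, two routes may separate and then meet again. Our main result shows that when this never happens, a constant overhead suffices.

## III. PROBLEM FORMULATION

### A. Consistent Routing

**Definition 2 (Consistency).** *The set $\mathcal P$ is consistent if, whenever two candidate paths both contain links $l$ and $l'$, their subpaths with end links $l$ and $l'$ coincide.*

This is a standard property of unique shortest paths in undirected graphs [13]. It also holds when ties are broken by a fixed small perturbation of the link weights. The routing weights need not be related to the failure probabilities.

### B. The Clairvoyant Benchmark

**Definition 3 (Clairvoyant rank).** *For a budget $B$,*
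$$CR(B)=\mathbb E\,\max\{r(S):S\subseteq A,\ PC(S)\le B\}.$$

This is the performance of a manager who learns all failures for free before choosing what to probe. It bounds every strategy that spends at most $B$ per epoch, including strategies that adapt to lost probes. Under unit costs, $CR(r(\mathcal P))=ER(\mathcal P)$.

### C. Problem Statement

We seek a fixed set $R$ with $ER(R)\ge(1-\varepsilon)CR(B)$ and with $PC(R)/B$ bounded independently of the network. From now on we assume:

- **(A1)** Links fail independently.
- **(A2)** $\mathcal P$ is consistent.
- **(A3)** $EA(q)\ge\alpha>0$ for every $q\in\mathcal P$.

We fix $\varepsilon\in(0,1)$ and write $\Lambda=\max\{1,\ln(1/\alpha)\}$. Our proofs use only the fact that $r$ is the rank function of a matroid on $\mathcal P$, so the results below hold for every such matroid.

## IV. PATH SELECTION WITH CONSTANT OVERHEAD

### A. Sampling from Surviving Bases

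Fix any order on $\mathcal P$. The *greedy basis* $\Gamma$ of $A$ consists of the available paths that are not spanned by earlier available paths. Let $\pi_q=\mathbb P(q\in\Gamma)$, so that $\sum_q\pi_q=ER(\mathcal P)$. Our central result is that oversampling these probabilities by a constant factor is enough.

**Theorem 4.** *There is a number $T=T(\alpha,\varepsilon)=\exp(O((\Lambda/\varepsilon)^5))$ with the following property. Assume (A1)–(A3), and let $R$ contain each $q\in\mathcal P$ independently with probability $1-e^{-T\pi_q}$. Then*
$$\mathbb E\,ER(R)\ge(1-\varepsilon)\,ER(\mathcal P).$$

Algorithm 1 draws this sample without computing the $\pi_q$, and then enforces the budget.

---

**Algorithm 1: Sampled Bases**

**Input:** $\mathcal P$, $PC$, $B$, $\alpha$, $\varepsilon$, and independent samples of $A$.

1. Set $T=T(\alpha,\varepsilon/2)$ and $C=4T/\varepsilon$.
2. Remove from $\mathcal P$ the paths that cost more than $B$, and order the rest by nondecreasing cost.
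3. Set $R=\emptyset$ and draw $N$ from the Poisson distribution with mean $T\,r(\mathcal P)$.
4. Repeat $N$ times: sample $A$, compute its greedy basis, and draw $i$ uniformly from $\{1,\dots,r(\mathcal P)\}$. If the basis has an $i$-th path, add it to $R$.
5. Return the longest initial part of $R$, in the order of line 2, whose cost is at most $CB$.

---

**Theorem 5.** *Under (A1)–(A3), Algorithm 1 returns a set $R_{out}$ with*
$$PC(R_{out})\le CB\quad\text{and}\quad\mathbb E\,ER(R_{out})\ge(1-\varepsilon)\,CR(B),$$
*where $C=C(\alpha,\varepsilon)=\exp(O((\Lambda/\varepsilon)^5))$.*

Taking unit costs and $B=r(\mathcal P)$, and fixing an outcome that is at least as good as the average, gives the following.

**Corollary 6.** *Under (A1)–(A3), some set $R$ of at most $C(\alpha,\varepsilon)\,r(\mathcal P)$ paths has $ER(R)\ge(1-\varepsilon)ER(\mathcal P)$.*

For fixed $\alpha$ and $\varepsilon$, the algorithm runs in expected polynomial time and uses $O(r(\mathcal P))$ samples in expectation. If the failure distribution is known, the samples can be simulated. Otherwise they can come from training epochs in which the availability of all candidate paths is recorded. Link failure probabilities never have to be estimated.

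### B. A Guarantee for RoMe

RoMe [1] repeatedly examines the unexamined path with the largest ratio of marginal gain in $ER$ to cost, and selects it if it fits the budget. It returns the resulting set, or the best single path if that is better. Theorem 5 and the usual greedy analysis compare it with the clairvoyant manager.

**Corollary 7.** *Under (A1)–(A3), RoMe with exact evaluation of $ER$ and budget $(1+\ln(1/\varepsilon))\,CB$ achieves expected rank at least $(1-\varepsilon)^2\,CR(B)$.*

## V. PERFORMANCE ANALYSIS

This section states the lemmas behind Theorem 4. We write $r(S\mid K)=r(S\cup K)-r(K)$. This quantity is nondecreasing and subadditive in $S$, and nonincreasing in $K$.

### A. Failures as Points

Discard the links that lie on no candidate path. Replace each remaining link $l$ by an oriented open interval of length $\lambda_l=-\ln(1-p_l)$. Let $\Omega$ be the disjoint union of these intervals, with length measure $\lambda$. We view a path as its intervals laid end to end, so that $\lambda(q)=-\ln EA(q)\le\Lambda$.

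Let $F$ be a Poisson process of rate 1 on $\Omega$, and declare a link failed if it contains a point of $F$. This reproduces the failure model exactly. For $X\subseteq\Omega$, let $A(X)$ be the set of paths that avoid $X$, so that $A=A(F)$. For $y\in\Omega$, let $P(y)$ be the set of paths through $y$. Consistency takes the following form.

> **(G)** If two paths contain the points $a$ and $y$, they have the same segment from $a$ to $y$. In particular, the segment has the same length and leaves $a$ in the same direction on both paths.

For $a\in q$ and a direction $\sigma\in\{+,-\}$ on the link of $a$, the *ray* $q^\sigma(a)$ is the part of $q$ reached by leaving $a$ in direction $\sigma$. For $u\ge0$, we partition $P(a)$ into *classes of depth $u$* for $(a,\sigma)$. Two paths are in the same class if their rays contain the same points within distance $u$ of $a$.

By (G), these partitions become finer as $u$ grows. Moreover, if $y$ lies at distance $u$ on such a ray, then $P(a)\cap P(y)$ is a single class of depth $u$, and different points at distance $u$ give different classes.

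### B. Typical and Exceptional Failures

A large sample spans most paths in any set that is chosen independently of it.

**Lemma 8.** *For $R$ as in Theorem 4, with any $T>0$, and every fixed $U\subseteq\mathcal P$,*
$$\sum_{q\in U}\pi_q\,\mathbb P\big(q\notin\operatorname{span}(R\cap U)\big)\le r(U)/T.$$

This does not yet prove the theorem. A path enters $\Gamma$ precisely when the failures harm its substitutes, and such failures may be very atypical. The next lemma shows that, on average, they differ from typical failures in only a few points.

**Lemma 9.** *For each $q$ with $\pi_q>0$, there is a random pair $F_q^\circ\subseteq F_q$ such that $F_q$ is distributed as $F$ given $q\in\Gamma$, and $F_q^\circ$ is distributed as $F$ given $q\in A$. Moreover,*
$$\sum_q\pi_q\,\mathbb E|F_q\setminus F_q^\circ|\le\Lambda\,ER(\mathcal P).$$

### C. Filters

A random experiment cannot guess the extra points, since they may lie on very reliable links. We therefore replace a failure at $y$ by a weaker event, which removes most paths through $y$ but lets a few pass. Fix $s>0$ and set
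$$m=\lceil4s^2\Lambda^2e^{s\Lambda}\rceil,\qquad\delta=\Lambda/m.$$
For distinct points $a,y$ on a common candidate path, at distance $u$, let $\sigma(a,y)$ be the direction from $a$ toward $y$. Let $j(a,y)=\lceil u/\delta\rceil\in\{1,\dots,m\}$.

**Definition 10 (Filter).** *A filter consists of a Poisson process $W$ of rate $s$ on $\Omega$, together with independent coins that show heads with probability $1/m$. Each $a\in W$ has one coin for every direction $\sigma$, every $j\in\{1,\dots,m\}$, and every class of depth $j\delta$ for $(a,\sigma)$. For $y\notin W$, a path $q\in P(y)$ passes at $y$ if one of the following holds:*

1. *$q$ avoids $W$.*
2. *The points of $q\cap W$ all lie on one side of $y$, and the one nearest to $y$, say $a$, shows heads for $\sigma(a,y)$, $j(a,y)$ and the class of $q$.*

*We write $\Phi(y)$ for the set of paths that pass at $y$, and set $N(y)=(\mathcal P\setminus P(y))\cup\Phi(y)$.*

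Filters have two properties. The first is that the passing paths carry little rank.

**Lemma 11.** *For every fixed $U\subseteq\mathcal P$,*
$$\int_\Omega\mathbb E\,r\big(U\cap\Phi(y)\ \big|\ U\setminus P(y)\big)\,dy\le\frac2s\,r(U).$$

To handle several failures, take independent filters $\Phi_1,\dots,\Phi_k$, also independent of $F$. Given $R\subseteq\mathcal P$, let $D_i(F)$ consist of those $q\in R$ for which there is an injection $\iota:F\cap q\to\{1,\dots,i\}$ with $q\in\Phi_{\iota(y)}(y)$ for all $y\in F\cap q$. Thus $D_0(F)=R\cap A$, while $D_k(F)$ also contains some failed paths.

**Lemma 12.** *For every fixed $R$, $\ \mathbb E\,r(D_k(F))\le(1+2/s)^k\,ER(R)$.*

The second property is that one random experiment, which does not depend on $y$, imitates the filter at $y$ with constant probability. For convenience we adjoin a dummy point that lies on no path. At this point $N(y)=\mathcal P$.

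**Lemma 13.** *There is a random set $\mathcal T\subseteq\mathcal P$ with the following property. Let $h\ge0$ be an integer and let $\beta=e^{-s\Lambda}(2m^2)^{-h}$. For every path $q$, every point $y\notin q$, and every family $\mathcal B$ of subsets of $\mathcal P$ that is closed under taking subsets,*
$$\mathbb P\big(|W\cap q|\le h,\ N(y)\in\mathcal B\big)\le\beta^{-1}\,\mathbb P\big(q\in\mathcal T,\ \mathcal T\in\mathcal B\big).$$

Lemmas 8, 9 and 13 show that $D_k(F)$ spans almost all of $\Gamma$. Lemma 12 shows that removing the failed paths from $D_k(F)$ loses little rank. Together they give Theorem 4.

### D. Discussions

The overhead must depend on both $\alpha$ and $\varepsilon$. Consider a star with $n\ge3$ leaves, in which all leaf pairs are candidates and each link survives with probability $\sqrt\alpha<1$. Here $r(\mathcal P)=n$ and $ER(\mathcal P)\ge\sqrt\alpha\,n-1$. A link contributes to the rank only if an available selected path covers it. By convexity, a set of $Cn$ paths therefore has expected rank at most $\sqrt\alpha\,n\,(1-(1-\sqrt\alpha)^{2C})$. Letting $n$ grow, any constant that is valid in Corollary 6 must satisfy
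$$C\ge\frac{\ln(1/\varepsilon)}{2\ln\big(1/(1-\sqrt\alpha)\big)}.$$

Our upper bound is much larger than this. It establishes how the budget scales with the network, and is not meant as a provisioning rule. Also, our guarantees concern rank. They do not bound the number of identifiable links, which a small loss of rank can reduce sharply [1].

## VI. RELATED WORK

Chen et al. [2] and Zheng and Cao [3] minimize the number of probing paths without accounting for random failures. Chua et al. [9] examine empirically how the reduced rank of a path matrix behaves under link failures. He et al. [8] place monitors so that identifiability is preserved across a given collection of topologies. Tati et al. [1] introduce the model used here, prove NP-hardness and submodularity, and give approximation and learning algorithms for a given budget. None of these works bounds the budget needed to approach $ER(\mathcal P)$.

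The closest results concern matroids whose elements survive independently with probability $p$. Goemans and Vondrák [5] show that $O((r/p)\log(r/\varepsilon))$ elements contain an optimal basis of the survivors with probability $1-\varepsilon$. They also treat spanning trees under vertex failures. Dughmi, Kalayci and Patel [4] retain a $1-\varepsilon$ fraction of the expected optimum with $O((r/p)\log(1/\varepsilon))$ elements. Selecting elements according to their probability of belonging to the optimum, as we do, is an idea from these works. Their bounds are far better than ours when paths fail independently, but Theorem 1 shows that they do not extend to general link failures.

For a matroid of rank one, our problem is to approximate a monotone DNF formula by a few of its terms. Lovett, Wu and Zhang [6] give sharp bounds for general DNF formulas under the uniform distribution. Those bounds are exponential in the width, which corresponds to the hop length. Fault-tolerant matroid bases [10], [11] protect against a bounded number of failed elements, whereas one link failure can remove arbitrarily many paths.

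Among our tools, Lemma 8 is a form of the matroid sampling principle of Karger [7], and Lemma 9 uses a standard sequential monotone coupling. Imitating a fault set by random deletions is familiar from fault-tolerant spanners [12]. Applied directly to links, that technique has a success probability that decays with the hop length. The filters of Section V-C are the new ingredient that removes this dependence.

## VII. CONCLUSION

We have shown that network tomography remains scalable under independent link failures, provided that routing is consistent and path availabilities are bounded below. A constant multiple of the rank is then enough to come within $1-\varepsilon$ of the expected rank of all paths, and a constant multiple of any budget is enough to come within $1-\varepsilon$ of a clairvoyant manager. Without consistency, a quadratic number of paths may be necessary. It remains open whether the overhead can be made polynomial in $1/\alpha$ and $1/\varepsilon$.

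## APPENDIX

We use two classical facts.

*Mecke's formula* [14]. Let $W$ be a Poisson process of rate $t$ on $\Omega$, whose points may carry independent marks. For every measurable $g\ge0$,
$$\mathbb E\sum_{a\in W}g(a,W\setminus\{a\})=t\int_\Omega\mathbb E\,g(a,W)\,da,$$
where on the right the point $a$ receives an independent mark.

*Harris's inequality* [15]. A nondecreasing and a nonincreasing square-integrable function of finitely many independent real random variables have nonpositive covariance.

### Proof of Theorem 1

Each path has $n-1$ direct links, so its availability is $(1-1/n)^{n-1}\ge1/e$. Each path vector is the sum of one of $n$ source links, one of $n$ destination links, and one of $n$ routes along the chain. Hence $ER(\mathcal P)\le r(\mathcal P)\le3n$.

With probability at least $1/(en)$, $l_t$ is the only failed link. The available paths are then the $n$ paths that bypass $l_t$. They use distinct source links and so are linearly independent. Each of them that is missing from $R$ lowers the rank by one. Summing over $t$ gives
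$$ER(\mathcal P)-ER(R)\ge\frac{n^2-|R|}{en}.$$
If $|R|\le n^2/2$, this is at least $n/(2e)\ge ER(\mathcal P)/(6e)>0.06\,ER(\mathcal P)$. ∎

### Proof of Lemma 8

Let each path $q$ arrive at an independent exponential time of rate $\pi_q$. Let $R_t$ be the set of paths that have arrived by time $t$, so that $R_T$ has the law of $R$. The function $\varphi(t)=\mathbb E\,r(R_t\cap U)$ satisfies
$$\varphi'(t)=\sum_{q\in U}\pi_q\,\mathbb P\big(q\notin\operatorname{span}(R_t\cap U)\big).$$
This derivative is nonincreasing. Hence $T\varphi'(T)\le\varphi(T)\le r(U)$. ∎

### Proof of Lemma 9

Let $n_l$ be the number of points of $F$ on link $l$. These counts are independent Poisson variables. The event $q\in\Gamma$ says that $n_l=0$ for $l\in q$, and that $q$ is not spanned by earlier available paths. Given the first condition, the second is an increasing event in the remaining counts.

Condition on $q\in\Gamma$ and reveal the remaining counts one at a time. Given the earlier counts, the law of $n_l$ has a nondecreasing density with respect to the Poisson law of mean $\lambda_l$. It therefore stochastically dominates that law.

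Using a fresh uniform variable for each link, generate $n_l$ through its conditional quantile function. From the same variable, generate $n_l^\circ$ through the Poisson quantile function. Then $n_l^\circ\le n_l$, and the $n_l^\circ$ are independent Poisson variables. Place $n_l$ independent uniform points on each link $l\notin q$ to form $F_q$, and keep the first $n_l^\circ$ of them to form $F_q^\circ$. Both sets have the required laws, and
$$\mathbb E|F_q\setminus F_q^\circ|=\mathbb E\big[\,|F|\ \big|\ q\in\Gamma\big]-\mathbb E|F|+\lambda(q).$$
Multiply by $\pi_q$ and sum over $q$. Since $|\Gamma|=r(A)$, the result is
$$\operatorname{Cov}\big(|F|,r(A)\big)+\sum_q\pi_q\lambda(q).$$
The covariance is nonpositive by Harris's inequality, and the sum is at most $\Lambda\,ER(\mathcal P)$. ∎

### Proof of Lemma 11

For $V,Y\subseteq\mathcal P$, define the rank loss
$$d_V(Y)=r(V)-r(V\setminus Y)=r(V\cap Y\mid V\setminus Y).$$
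By submodularity, for disjoint $Y$ and $Y'$,
$$d_V(Y\cup Y')\ge d_V(Y)+d_V(Y').\tag{1}$$
Also, $d_V(P(a))$ is at most the number of paths through $a$ in a fixed basis of $V$. Therefore
$$\int_\Omega d_V(P(a))\,da\le\Lambda\,r(V).\tag{2}$$

Put $V=U\cap A(W)$. For $a\in W$, let $S_{a,y}$ be the set of paths in $U$ that pass at $y$ by condition 2 of Definition 10, with nearest point $a$. By subadditivity,
$$r\big(U\cap\Phi(y)\mid U\setminus P(y)\big)\le r\big(V\mid U\setminus P(y)\big)+\sum_{a\in W}r\big(S_{a,y}\mid(U\setminus P(y))\cup V\big).\tag{3}$$
We show that each of the two terms, in expectation and integrated over $y$, is at most $r(U)/s$.

*Step 1: paths that avoid $W$.* Let $W_t$ be an increasing family of Poisson processes of rate $t$, with $W_s=W$, and let $V_t=U\cap A(W_t)$. The function
$$g(t)=\int_\Omega\mathbb E\,r\big(V_t\mid U\setminus P(y)\big)\,dy$$
is nonincreasing. Since $V_t\subseteq U$,
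$$g(t)\le\int_\Omega\mathbb E\,d_{V_t}(P(y))\,dy=-\frac{d}{dt}\,\mathbb E\,r(V_t).$$
Integrating over $[0,s]$ gives $g(s)\le r(U)/s$. This bounds the first term of (3).

*Step 2: isolating one point of $W$.* By Mecke's formula, the second term contributes
$$s\iint\mathbb E\,r(S\mid K)\,da\,dy,\tag{4}$$
where the integral is over pairs $a\ne y$ on a common candidate path. Here $a$ is an additional point with its own coins, independent of $W$, and we still write $V=U\cap A(W)$. With $\sigma=\sigma(a,y)$, $j=j(a,y)$ and $Y=P(a)\cap P(y)$, the sets in (4) are
$$S=\{q\in U\cap Y:\ q^\sigma(a)\cap W=\emptyset,\text{ and }a\text{ shows heads for }\sigma,\ j\text{ and the class of }q\},$$
$$K=(U\setminus P(y))\cup(V\setminus P(a)).$$

Let $Z$ be the union of the opposite rays $q^{-\sigma}(a)$ over all $q\in Y$. We claim that neither $S$ nor $K$ depends on $W\cap Z$.

- By (G), no point lies in direction $\sigma$ from $a$ on one path and in direction $-\sigma$ on another. So the rays that define $S$ are disjoint from $Z$.
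- The set $K$ depends on $W$ only through the paths in $P(y)\setminus P(a)$. Suppose such a path contained a point $x\in Z$. By (G), it would contain the segment from $x$ to $y$ of some path in $Y$. That segment contains $a$, a contradiction.

Condition on the coins and on $W\setminus Z$, which fixes $S$ and $K$. Choose a subset of $S$ of size $r(S\mid K)$ that is independent modulo $K$. Each of its paths avoids $W\cap Z$ with probability at least $e^{-s\Lambda}$, and in that case belongs to $V$. Since $K\supseteq V\setminus Y$, we obtain
$$\mathbb E\,r(S\mid K)\le e^{s\Lambda}\,\mathbb E\,r(S\cap V\mid K)\le e^{s\Lambda}\,\mathbb E\,r(S\cap V\mid V\setminus Y).\tag{5}$$

*Step 3: averaging over the coins.* Fix $W$ and write $d=d_V$. Let $u$ be the distance from $a$ to $y$. The set $Y$ is a class of depth $u\le j\delta$, so it is a disjoint union of classes $Y_1,Y_2,\dots$ of depth $j\delta$. Let $H$ be the union of those that show heads. Then $S\cap V=V\cap H$, and by (1),
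$$r(S\cap V\mid V\setminus Y)=d(Y)-d(Y\setminus H)\le d(Y)-\sum_{i:\,Y_i\text{ shows tails}}d(Y_i).$$
Each class shows tails with probability $1-1/m$, and $\sum_i d(Y_i)\le d(Y)$. So the average over the coins is at most
$$\Big[d(Y)-\sum_i d(Y_i)\Big]+\frac{d(Y)}m.\tag{6}$$

*Step 4: telescoping along the rays.* Fix $a$ and $\sigma$. Let $f(u)$ be the sum of $d$ over all classes of depth $u$ for $(a,\sigma)$. By (1), $f$ is nonincreasing, and $f(0)=d(P(a))$.

The points $y$ at distance $u$ correspond to distinct classes, and the bracket in (6) is nonnegative for every class of depth $u$. Hence, for $u\in((j-1)\delta,j\delta]$, the sum of (6) over these points is at most
$$f(u)-f(j\delta)+\frac{f(u)}m\le f((j-1)\delta)-f(j\delta)+\frac{f(0)}m.$$
Integrating over $u\in(0,\Lambda]$ gives at most $\delta f(0)+\Lambda f(0)/m=2\Lambda f(0)/m$. Adding the two directions, the integral of (6) over $y$ is at most $4\Lambda\,d(P(a))/m$.

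Finally, integrate over $a$ using (2), and substitute into (5) and (4). The second term of (3) contributes at most
$$\frac{4s\Lambda^2e^{s\Lambda}}m\,r(U)\le\frac{r(U)}s.\qquad∎$$

### Proof of Lemma 12

Write $F-y$ for $F\setminus\{y\}$. Suppose $q\in D_i(F)\setminus D_{i-1}(F)$. Its injection maps some $y\in F$ to $i$, and so $q\in D_{i-1}(F-y)\cap\Phi_i(y)$. Also, $D_{i-1}(F-y)\setminus P(y)\subseteq D_{i-1}(F)$. Therefore
$$r(D_i(F))-r(D_{i-1}(F))\le\sum_{y\in F}r\big(D_{i-1}(F-y)\cap\Phi_i(y)\ \big|\ D_{i-1}(F-y)\setminus P(y)\big).$$
By Mecke's formula, the expectation of the right side is
$$\int_\Omega\mathbb E\,r\big(D_{i-1}(F)\cap\Phi_i(y)\ \big|\ D_{i-1}(F)\setminus P(y)\big)\,dy.$$
The set $D_{i-1}(F)$ is independent of the $i$-th filter. Lemma 11 therefore bounds this integral by $(2/s)\,\mathbb E\,r(D_{i-1}(F))$. The claim follows by induction from $\mathbb E\,r(D_0(F))=ER(R)$. ∎

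### Proof of Lemma 13

*The experiment.* Take independent Poisson processes $X$ and $X'$ of rate $s$. Each $a\in X'$ chooses a pair $(\sigma,j)$ uniformly among the $2m$ possibilities. It then tosses an independent coin, with heads probability $1/m$, for each class of depth $j\delta$ for $(a,\sigma)$. A path belongs to $\mathcal T$ if it avoids $X$ and its class shows heads at every point of $X'$ that it contains. The law of $\mathcal T$ depends on neither $q$ nor $y$.

*The coupling.* Given $q$ and the filter, let $W'$ be an independent copy of $W$, and set
$$X=(W\setminus q)\cup(W'\cap q),\qquad X'=(W\cap q)\cup(W'\setminus q).$$
These are independent Poisson processes of rate $s$. Choose all pairs $(\sigma,j)$ afresh. A point $a\in W\cap q$ uses the filter's coins for its chosen pair, except that the class containing $q$ receives a fresh coin. All other points use fresh coins. The resulting $\mathcal T$ has the correct law.

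Let $\mathcal E$ be the event that all of the following hold:

- $W'\cap q=\emptyset$.
- Each $a\in W\cap q$ that lies on a common candidate path with $y$ chooses the pair $(\sigma(a,y),j(a,y))$.
- At each $a\in W\cap q$, the fresh coin for the class of $q$ shows heads.

Given the filter, $\mathcal E$ has probability at least $e^{-s\Lambda}(2m^2)^{-|W\cap q|}$. This is at least $\beta$ when $|W\cap q|\le h$.

*On $\mathcal E$ we have $q\in\mathcal T\subseteq N(y)$.* The first assertion is immediate. For the second, take $q'\in\mathcal T\cap P(y)$. If $q'$ avoids $W$, it passes at $y$.

Otherwise, since $q'$ avoids $X$, every point of $W\cap q'$ lies on $q$. These points are all on one side of $y$ along $q'$, because otherwise (G) would give $y\in q$. Let $a$ be the one nearest to $y$. Then $a\in X'$, it has chosen $(\sigma(a,y),j(a,y))$, and the class of $q'$ shows heads there. This class is contained in $P(a)\cap P(y)$, so it does not contain $q$. Its coin is therefore the filter's coin, and $q'$ passes at $y$.

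Since $\mathcal B$ is closed under subsets, $\mathcal E$ and $N(y)\in\mathcal B$ together imply $q\in\mathcal T$ and $\mathcal T\in\mathcal B$. The lemma follows. ∎

### Proof of Theorem 4

Let $\rho=ER(\mathcal P)$ and $\kappa=\Lambda/\varepsilon$. Choose
$$k=\lceil4\kappa\rceil,\qquad s=8k/\varepsilon,\qquad h=\lceil3s\Lambda\rceil,\qquad T=\frac{4e^\Lambda}{\varepsilon\beta^k},$$
with $m$ and $\beta$ as in Section V-C. Then $s\Lambda$, $h$ and $\ln m$ are all $O(\kappa^2)$. Hence $\ln(1/\beta)=O(\kappa^4)$ and $\ln T=O(\kappa^5)$.

Let $F$, $R$ and the $k$ filters be independent, and write $W_i$ and $N_i$ for the objects of the $i$-th filter. Since $\Gamma$ is an independent set, at most $r(D_k(F))$ of its paths lie in the span of $D_k(F)$. Thus
$$\rho\le\mathbb E\,r(D_k(F))+\sum_{q:\,\pi_q>0}\pi_q\,\mathbb P\big(q\notin\operatorname{span}D_k(F_q)\big),\tag{7}$$
where the pair $(F_q,F_q^\circ)$ of Lemma 9 is taken independent of $R$ and the filters. We split the event in (7) into three cases.

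*Case 1: $|F_q\setminus F_q^\circ|>k$.* By Lemma 9 and Markov's inequality, this case contributes at most $\Lambda\rho/k\le\varepsilon\rho/4$ to the sum.

*Case 2: $|W_i\cap q|>h$ for some $i$.* Each of these counts is Poisson with mean at most $s\Lambda$. By the exponential Markov inequality, the probability of this case is at most
$$k\,e^{(e-1)s\Lambda-h}\le k\,e^{-s\Lambda}\le\frac{k}{s\Lambda}\le\frac\varepsilon4.$$
So it contributes at most $\varepsilon\rho/4$.

*Case 3: neither of the above.* List $F_q\setminus F_q^\circ$ as $y_1,\dots,y_k$, padding with the dummy point. None of these points lies on $q$. We have
$$R\cap A(F_q^\circ)\cap\bigcap_{i=1}^kN_i(y_i)\subseteq D_k(F_q).$$
Indeed, a path in the left side meets $F_q$ only at points $y_i$, and at each such point it passes filter $i$. So in this case $q$ is not spanned by the left side.

Let $\mathcal T_1,\dots,\mathcal T_k$ be copies of $\mathcal T$ that are independent of each other and of everything else, and let $\mathcal T^*$ be their intersection. We replace $N_i(y_i)$ by $\mathcal T_i$, one index at a time. At each step we condition on all the other random objects and apply Lemma 13 to the family
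$$\mathcal B=\{S\subseteq\mathcal P:\ q\notin\operatorname{span}(S\cap J)\},$$
where $J$ is the intersection of the other sets. This family is closed under subsets. The probability of the event in Case 3 is therefore at most
$$\beta^{-k}\,\mathbb P\big(q\in\mathcal T^*,\ q\notin\operatorname{span}(R\cap A(F_q^\circ)\cap\mathcal T^*)\big).$$

Now $F_q^\circ$ is distributed as $F$ conditioned on $q\in A(F)$, an event of probability at least $e^{-\Lambda}$. With $U=A(F)\cap\mathcal T^*$, the last expression is thus at most
$$e^\Lambda\beta^{-k}\,\mathbb P\big(q\in U,\ q\notin\operatorname{span}(R\cap U)\big).$$
The set $U$ is independent of $R$, its law does not depend on $q$, and $\mathbb E\,r(U)\le\rho$. By Lemma 8, Case 3 contributes at most $e^\Lambda\beta^{-k}\rho/T=\varepsilon\rho/4$.

Inequality (7) now gives $\mathbb E\,r(D_k(F))\ge(1-3\varepsilon/4)\rho$. By Lemma 12,
$$\mathbb E\,ER(R)\ge e^{-2k/s}\Big(1-\frac{3\varepsilon}4\Big)\rho\ge\Big(1-\frac\varepsilon4\Big)\Big(1-\frac{3\varepsilon}4\Big)\rho\ge(1-\varepsilon)\rho.\qquad∎$$

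### Proof of Theorem 5

Removing the paths that cost more than $B$ does not change $CR(B)$. We may assume that the remaining paths have positive rank, since otherwise $CR(B)=0$. Each iteration of line 4 selects $q$ with probability $\pi_q/r(\mathcal P)$. By Poisson splitting, $R$ contains each $q$ independently with probability $1-e^{-T\pi_q}$.

Let $\mathcal Q$ be the shortest initial part of the order with $\sum_{q\in\mathcal Q}\pi_qPC(q)\ge B$. If there is none, let $\mathcal Q=\mathcal P$. In both cases $\sum_{q\in\mathcal Q}\pi_qPC(q)\le2B$. Note that $\Gamma\cap\mathcal Q$ is the greedy basis of $A\cap\mathcal Q$.

We claim that $CR(B)\le ER(\mathcal Q)$. This is clear if $\mathcal Q=\mathcal P$. Otherwise, let $\gamma$ be the cost of the last path of $\mathcal Q$. The weights $1-PC(q)/\gamma$ are nonincreasing along the order, nonnegative on $\mathcal Q$, and nonpositive elsewhere. By optimality of the greedy algorithm on matroids, $\Gamma\cap\mathcal Q$ has maximum weight among the independent subsets of $A$. So every independent $S\subseteq A$ with $PC(S)\le B$ satisfies
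$$|S|-\frac B\gamma\le|\Gamma\cap\mathcal Q|-\frac{PC(\Gamma\cap\mathcal Q)}\gamma.$$
The maximum in Definition 3 is attained by an independent set, and $\mathbb E\,PC(\Gamma\cap\mathcal Q)\ge B$. Taking expectations proves the claim.

Theorem 4, applied to $\mathcal Q$ with accuracy $\varepsilon/2$, gives $\mathbb E\,ER(R\cap\mathcal Q)\ge(1-\varepsilon/2)ER(\mathcal Q)$. Also, $\mathbb E\,PC(R\cap\mathcal Q)\le2TB$. By Markov's inequality, $PC(R\cap\mathcal Q)\le CB$ except with probability at most $\varepsilon/2$. Whenever this bound holds, $R_{out}\supseteq R\cap\mathcal Q$. Hence
$$\mathbb E\,ER(R_{out})\ge\mathbb E\,ER(R\cap\mathcal Q)-\frac\varepsilon2ER(\mathcal Q)\ge(1-\varepsilon)\,CR(B).\qquad∎$$

### Proof of Corollary 7

Let $B^*=CB$. By Theorem 5, some set $R^*$ has $PC(R^*)\le B^*$ and $ER(R^*)\ge(1-\varepsilon)CR(B)$. Let $S$ be the current greedy set of RoMe, and call $ER(R^*)-ER(S)$ the gap.

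As long as $PC(S)\le B^*\ln(1/\varepsilon)$, every path of $R^*$ fits the remaining budget, so none of them has been rejected. While the gap is positive, submodularity then implies that the path being examined has a ratio of gain to cost of at least the gap divided by $B^*$. Selecting a path $q$ in this phase therefore multiplies the gap by at most $1-PC(q)/B^*\le e^{-PC(q)/B^*}$.

The phase ends either with $R^*\subseteq S$ or with $PC(S)>B^*\ln(1/\varepsilon)$. In both cases the gap is at most $\varepsilon\,ER(R^*)$, and later steps do not decrease $ER(S)$. RoMe thus achieves at least $(1-\varepsilon)ER(R^*)\ge(1-\varepsilon)^2CR(B)$. ∎
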